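# The Exact Price of Unbiased and Length-Invariant Policy Optimization with Outcome Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO gives each response a share of the group's update that does not depend on its length, but it is biased. Dr. GRPO is unbiased, but long responses dominate its updates. Ding et al. (2026) proved that no weight depending only on a response's own length avoids both defects, and left more general weights open. We determine what general weights can achieve. Multiplying the GRPO update by the product of the group's lengths preserves every share and makes the mean a positive multiple of the true gradient. Our main result is the exact price of any such improvement. For every group size $G$, gradient distortion $B$ and length imbalance $D$, we find the largest effective sample fraction of a rule that is valid for all policies. A product of clipped length ratios attains it. If lengths vary by a factor $r$, the least gradient noise of a tabular softmax policy is bounded when $BD\ge r$ and exponential in $G$ when $BD<r$. Full knowledge of the policy lowers the exponent to a value that we also determine, but never to zero. Token-level weights have exponential noise in the worst case as well.

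## 1 Introduction

Group Relative Policy Optimization (GRPO; Shao et al. 2024) samples $G$ responses to a prompt and divides the gradient of each by its length. Liu et al. (2025) observed that this division biases the update, and removed it to obtain Dr. GRPO.

Ding et al. (2026) replied that the removal lets the longest responses take most of a group's update. They proved that no weight $f(L)$ is both unbiased and length-neutral, and they presented the family $f_\alpha(L)=L^{\alpha-1}$ as the Pareto frontier. Their theorem is qualitative. As they note, it does not cover weights that use token position, context, score geometry or finer credit assignment. Nor does it cover aggregation rules that couple different responses (Yu et al. 2025; He et al. 2025; Zeng et al. 2026).

We ask how far below that frontier general weights can go. The *distortion* $B$ measures how unequally responses with the same reward are reinforced in expectation. The *imbalance* $D$ measures how unequally a group's update is shared, using the gradient shares of Ding et al. If correct and incorrect responses have the same range of lengths, with ratio $r$, then $f_\alpha$ traces the curve $BD=r$.

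> **Main Result (Informal).** Every point below the curve $BD=r$ is attainable, including $B=D=1$. These are exactly the points at which gradient noise must grow exponentially with the group size, and the optimal rate is explicit.

We make three contributions.

- We find the exact optimal efficiency, for every $G$, $B$ and $D$, of rules that may use all sampled tokens and rewards (Theorem 4). This determines the least gradient noise up to a constant factor (Corollary 9).
- We show that the product of lengths is essentially the only such rule with $B=D=1$ (Corollary 10).
- We extend the exponential lower bound to rules that know the policy, with the exact exponent (Theorem 11), and to token-level weights (Theorem 12).

## 2 Preliminaries

**Responses and rewards.** Fix a prompt and a token budget, so that the set $\mathcal O$ of responses is finite. A response $o$ has reward $R(o)\in\{0,1\}$ and length $\ell(o)>0$. Both classes $\mathcal O_y=R^{-1}(y)$ are nonempty. Let $r_y$ be the ratio of the largest to the smallest length in $\mathcal O_y$, and let $r=\max(r_0,r_1)$. Until Section 4.5 we use only the positivity of $\ell$, so it may be replaced by another measure of size, such as $\sqrt\ell$.

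**Policy gradient.** The policy $\pi=\pi_\theta$ has full support, and its score is $S(o)=\nabla_\theta\log\pi(o)$. Write $p_y=\pi(\mathcal O_y)$ and $\pi_y=\pi(\cdot\mid\mathcal O_y)$, and let $\mathbb E_y$ denote expectation under $\pi_y$. The objective is $J=p_1$.

For a tabular softmax policy, the map from $\theta$ to the simplex has full rank. The only linear relation among the vectors $\nabla\pi(o)$ is then that they sum to zero. Equivalently, every mean-zero function on $\mathcal O$ equals $\langle v,S(\cdot)\rangle$ for some $v$.

**Group-relative baseline.** Draw $G\ge2$ independent responses $\mathbf o=(o_1,\dots,o_G)$, of which $n_y$ have reward $y$. Put $\ell_i=\ell(o_i)$ and $\tilde A_i=R(o_i)-n_1/G$. Then $|\tilde A_i|=n_{1-y}/G$ when $o_i\in\mathcal O_y$. A group is *mixed* if $n_0n_1>0$. In other groups all advantages vanish.

**Unified framework.** We study the estimators
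$$\hat g=\frac1G\sum_{i=1}^G w_i\tilde A_iS(o_i),\qquad w_i\ge0,$$
whose weights may be randomized and may depend on the whole group. GRPO has $w_i=1/\ell_i$ and Dr. GRPO has $w_i=1$. Any standard deviation normalization can be absorbed into $w_i$.

## 3 Main Result: The Exact Price

**Notation and setup.** Ding et al. (2026, Corollaries 9 and 13) take the share of response $i$ to be proportional to $w_i\ell_i|\tilde A_i|$. Our first definition says that the numbers $w_i\ell_i$ in a group agree up to a factor $D$.

**Definition 1 (Imbalance).** A rule with *imbalance at most $D$* consists of a *step size* $h\ge0$ and factors $u_i\in[1,D]$, and uses the weights
$$w_i=h\,u_i/\ell_i .$$
We set $h=0$ on groups that are not mixed, and we require $0<\mathbb Eh^2<\infty$.

When $D=1$, every realized update is a nonnegative multiple of the GRPO update.

**Definition 2 (Distortion).** Let
$$a(o)=\frac1G\sum_i\mathbb E\big[w_i|\tilde A_i|\ \big|\ o_i=o\big].$$
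The rule has *distortion at most $B$* at $\pi$ if $a(o)\le B\,a(o')$ whenever $R(o)=R(o')$.

The mean update is
$$\mathbb E\hat g=\sum_{o\in\mathcal O_1}a(o)\nabla\pi(o)-\sum_{o\in\mathcal O_0}a(o)\nabla\pi(o).$$
Hence $B=1$ implies $\mathbb E\hat g=c\,\nabla J$ for some $c>0$. For tabular softmax policies the converse also holds, by the full-rank property.

**Definition 3 (Rules and efficiency).** Consider a rule with imbalance at most $D$.

- It is a *universal $(B,D)$-rule* if the law of $(h,u_1,\dots,u_G)$ given $\mathbf o$ does not depend on the policy, and its distortion is at most $B$ at every full-support policy.
- It is a *policy-aware $(B,D)$-rule* if its distortion is at most $B$ at the current policy, on which it may depend arbitrarily.

Its *efficiency* at $\pi$ is $\eta=(\mathbb Eh)^2/\mathbb Eh^2$.

This is the effective sample fraction of Kish (1965), applied to groups. For GRPO it equals $1-p_0^G-p_1^G$, the probability of a mixed group. Section 4.2 passes from the step size to the noise of $\hat g$ itself.

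Put $\kappa=BD$ and define the closed convex cones
$$\mathcal C_y=\Big\{g:\mathcal O_y\to[0,\infty)\ :\ \frac{g(o)}{\ell(o)}\le\kappa\,\frac{g(o')}{\ell(o')}\ \text{ for all }o,o'\in\mathcal O_y\Big\}.$$
Their nonzero elements are strictly positive. Let
$$\rho_y=\max_{g\in\mathcal C_y\setminus\{0\}}\frac{(\mathbb E_yg)^2}{\mathbb E_yg^2},\qquad x_y=p_y\rho_y,\qquad x=x_0+x_1 .$$

**Theorem 4 (Exact price).** *For all $G\ge2$, all $B,D\ge1$ and every full-support $\pi$, the largest efficiency at $\pi$ of a universal $(B,D)$-rule is*
$$\eta^\star=(x_0+x_1)^G-x_0^G-x_1^G .$$
*For suitable thresholds $\tau_0,\tau_1>0$, it is attained by the step size*
$$Z=\mathbf 1\{\text{mixed}\}\prod_{j=1}^Gz(o_j),\qquad z(o)=\frac{\ell(o)}{\operatorname{clip}(\ell(o);\,\tau_y,\,\kappa\tau_y)}\quad\text{for }o\in\mathcal O_y. \tag{1}$$

We first reduce the constraints to a condition on the step size alone.

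**Lemma 5.** *Let $b(o)=\frac1G\sum_i\mathbb E[h|\tilde A_i|\mid o_i=o]$. A step size $h$ belongs to some policy-aware $(B,D)$-rule if and only if $b|_{\mathcal O_y}\in\mathcal C_y$ for $y=0,1$. In that case one can take $u_i=u(o_i)$, where $u$ depends on $b$ only through its ratios within each class.*

*Proof.* Every rule with imbalance at most $D$ satisfies $b\le\ell a\le Db$. So within a class,
$$b(o)/\ell(o)\le a(o)\le B\,a(o')\le\kappa\,b(o')/\ell(o').$$

Conversely, suppose that $b|_{\mathcal O_y}\in\mathcal C_y$. Since $\mathbb Eh>0$, this restriction is nonzero, hence positive. Put
$$t(o)=\frac{\max_{\mathcal O_y}(b/\ell)}{b(o)/\ell(o)}\in[1,BD],\qquad u=\min(t,D).$$
On $\mathcal O_y$, the function $a=ub/\ell$ is proportional to $u/t\in[1/B,1]$. ∎

*Proof of Theorem 4.* The main point is that every universal rule satisfies $\mathbb Eh\le\mathbb E[hZ]$.

**Step 1: The function $z$ is a projection.** On $\mathcal O_y$, let $z$ be the projection of the constant $1$ onto $\mathcal C_y$ in $L^2(\pi_y)$. The optimality conditions for projection onto a convex cone are
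$$\mathbb E_y[(z-1)g]\ge0\quad\text{for all }g\in\mathcal C_y,\qquad \mathbb E_yz^2=\mathbb E_yz. \tag{2}$$
Taking $g=\ell$ shows that $z\ne0$. Also $(\mathbb E_yg)^2\le(\mathbb E_y[zg])^2\le\mathbb E_yz^2\,\mathbb E_yg^2$, with equality at $g=z$. Hence $\mathbb E_yz=\mathbb E_yz^2=\rho_y$. Summing over mixed reward patterns gives
$$\mathbb EZ=\mathbb EZ^2=\eta^\star. \tag{3}$$

The cone is the union over $t\ge0$ of the boxes $\{g:t\ell\le g\le\kappa t\ell\}$. So $z$ lies in a box with $t>0$, and it is the point of that box nearest to $1$. Thus $z=\operatorname{clip}(1;t\ell,\kappa t\ell)$, which is (1) with $\tau_y=1/(\kappa t)$.

**Step 2: The gradient of the mean step size lies in the cones.** Fix a universal rule. The function $\bar h(\mathbf o)=\mathbb E[h\mid\mathbf o]$ does not depend on the policy. For $\mu\in(0,\infty)^{\mathcal O}$ and $o\in\mathcal O_y$, define
$$\Psi(\mu)=\sum_{\mathbf o}\bar h(\mathbf o)\prod_j\mu(o_j),\qquad b_\mu(o)=\frac1{G^2}\sum_i\ \sum_{\mathbf o:\,o_i=o}\bar h(\mathbf o)\,n_{1-y}\prod_{j\ne i}\mu(o_j).$$
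If $\mu$ is a probability vector, then $b_\mu$ is the function of Lemma 5 at the policy $\mu$, so $b_\mu|_{\mathcal O_y}\in\mathcal C_y$. By homogeneity, this holds for every positive $\mu$.

Let $\mu^s$ be $\mu$ with its entries on $\mathcal O_{1-y}$ multiplied by $s$. This multiplies each term of $b_\mu(o)$ by $s^{n_{1-y}}$. Only mixed groups contribute, so $n_{1-y}\ge1$. Since $\int_0^1ns^{n-1}\,ds=1$ for $n\ge1$,
$$\frac{\partial\Psi}{\partial\mu(o)}=G^2\int_0^1b_{\mu^s}(o)\,\frac{ds}s\qquad\text{for }o\in\mathcal O_y.$$
A closed convex cone is preserved by integration. Therefore
$$\nabla\Psi(\mu)|_{\mathcal O_y}\in\mathcal C_y\qquad\text{for all positive }\mu\text{ and }y=0,1. \tag{4}$$

**Step 3: No universal rule exceeds $\eta^\star$.** Put $\mu_t=(1-t+tz)\pi$ for $t\in[0,1]$. By (2) and (4),
$$\frac d{dt}\Psi(\mu_t)=\sum_yp_y\,\mathbb E_y\big[(z-1)\nabla\Psi(\mu_t)\big]\ge0 .$$
Hence
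$$\mathbb Eh=\Psi(\pi)\le\Psi(z\pi)=\mathbb E[hZ]. \tag{5}$$
Cauchy–Schwarz and (3) now give $(\mathbb Eh)^2\le\eta^\star\,\mathbb Eh^2$.

**Step 4: The bound is attained.** Keep $z$ fixed and take $h=Z$. Under any policy, $b(o)$ equals $z(o)$ times a factor that depends on $o$ only through $R(o)$. Lemma 5 therefore gives a single function $u$ for which the distortion is at most $B$ at every policy. By (3), this universal rule has efficiency $\eta^\star$ at $\pi$. ∎

**Illustrative example.** Take $w_i=\prod_{j\ne i}\ell_j$. Then $w_i\ell_i$ is the same for all $i$, so $D=1$. Moreover, $w_i$ and the other responses' rewards are independent of $o_i$. Since $\mathbb ES=0$,
$$\mathbb E\hat g=\frac{G-1}G\,(\mathbb E\ell)^{G-1}\,\nabla J. \tag{6}$$
For $G=2$, the rule weights each response by the length of the other. With lengths 10 and 10,000, each receives half of the update, whereas Dr. GRPO gives 99.9% to the longer one.

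**Scope of the theorem.** The example is consistent with the theorem of Ding et al., since its weights are not of the form $f(\ell_i)$. Our requirements also differ from their formal properties in two ways.

First, their P1 asks for a constant $c$ that is independent of the policy. Our lower bounds allow any $c>0$, so they apply under P1 too. The example meets P1 after division by $(\mathbb E\ell)^{G-1}$, which requires knowing the mean length.

Second, their P2 averages a response's contribution over groups, whereas their shares compare responses inside one group. We use the shares. The two notions agree for weights $f(\ell_i)$ when size is measured by $\ell$. For general weights the averaged version leaves nothing to optimize, because the mean contribution $a(o)\ell(o)$ always varies by a factor of at least $r/B$.

**Remark 6 (Source of the price).** A rule with $D=1$ can restore the weight of a long response only by enlarging the step for its whole group. All $G$ responses need this correction at once, and the corrections multiply.

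## 4 Corollaries and Analysis

### 4.1 Tradeoff Spectrum

**Corollary 7 (Phase boundary).** *We have $x=1$ if $BD\ge r$, and $x<1$ otherwise. If $s=r/(BD)>1$, then*
$$\inf_\pi x=\frac{4s}{(1+s)^2}.$$

*Proof.* We have $\rho_y\le1$, with equality exactly when $\mathcal C_y$ contains the constants, that is, when $r_y\le\kappa$.

Now let $s>1$. The function $g=\max(\ell,\kappa\min_{\mathcal O_y}\ell)$ lies in $\mathcal C_y$ and can be scaled to take values in $[1,s]$. As in the Kantorovich inequality,
$$\mathbb E_yg^2\le(1+s)\mathbb E_yg-s\le\frac{(1+s)^2}{4s}(\mathbb E_yg)^2 .$$
This bounds both $\rho_y$, and hence $x$, from below.

For sharpness, choose $y$ with $r_y=r$. Put mass $1/(1+s)$ on a longest response of $\mathcal O_y$ and the rest on a shortest one. The values of any nonzero $g\in\mathcal C_y$ at these two responses have ratio $t\ge s$, and
$$\frac{(\mathbb E_yg)^2}{\mathbb E_yg^2}=\frac{(s+t)^2}{(1+s)(s+t^2)}.$$
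This decreases for $t\ge1$ and equals $4s/(1+s)^2$ at $t=s$. Since $\rho_y$ is continuous in $\pi_y$, it remains to approximate this law by full-support laws and let $p_y\to1$. ∎

### 4.2 Quantifying the Gradient Noise

Define the *gradient noise* $V$ and a scalar counterpart $W$ by
$$V=\frac{\mathbb E\|\hat g\|^2}{\|\mathbb E\hat g\|^2},\qquad W=\frac{\mathbb EH^2}{(\mathbb EH)^2},\qquad H=\frac{n_0n_1}{G^2}\,h .$$
An average of $M$ independent groups estimates $\mathbb E\hat g$ with relative mean squared error $(V-1)/M$.

**Assumption 8 (Separable scores).** There are a unit vector $v$ and $\gamma>0$ with $(2R(o)-1)\langle v,S(o)\rangle\ge\gamma\,\ell(o)$ for all $o$.

Every tabular softmax policy satisfies this, with $\langle v,S\rangle$ proportional to $R-p_1$.

Let $\sigma=\max_o\|S(o)\|/\ell(o)$. Since $\frac1G\sum_i|\tilde A_i|=2n_0n_1/G^2$, the assumption gives $2\gamma H\le\langle v,\hat g\rangle\le\|\hat g\|\le2D\sigma H$ in every group. Hence
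$$\Big(\frac\gamma{D\sigma}\Big)^2W\le V\le\Big(\frac{D\sigma}\gamma\Big)^2W. \tag{7}$$

**Corollary 9 (Least gradient noise).** *Put $q_y=x_y/x$. Over universal $(B,D)$-rules,*
$$\tfrac49(q_0q_1)^2\,x^{-G}\le\inf W\le\tfrac14(q_0q_1)^{-2}\,x^{-G}.$$
*Under Assumption 8, therefore, $\inf V=\Theta(x^{-G})$, with constants independent of $G$.*

*Proof.* Let $\mathbb E_q$ denote expectation with $n_1\sim\mathrm{Bin}(G,q_1)$. If $\phi(n_1)$ vanishes on groups that are not mixed, Step 1 gives
$$\mathbb E[Z\phi]=\mathbb E[Z^2\phi]=x^G\,\mathbb E_q\phi .$$
For $h=Z$, this yields $\mathbb EH=\frac{G-1}Gq_0q_1x^G$ and $\mathbb EH^2\le x^G/16$. The upper bound follows.

For $n\ge1$ we have $n^{-2}\le6/((n+1)(n+2))$. Thus
$$\mathbb E_q\Big[\frac{G^4\,\mathbf 1\{\text{mixed}\}}{(n_0n_1)^2}\Big]\le36G^4\sum_{n_0+n_1=G}\frac{G!\,q_0^{n_0}q_1^{n_1}}{(n_0+2)!\,(n_1+2)!}\le\frac{36}{(q_0q_1)^2}.$$
For any universal rule, $H\le h/4$, (5) and Cauchy–Schwarz then give
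$$16(\mathbb EH)^2\le(\mathbb E[hZ])^2\le\mathbb EH^2\cdot\frac{36\,x^G}{(q_0q_1)^2}.$$
This is the lower bound. The claim about $V$ follows from (7). ∎

### 4.3 Quantifying the Cost of Exact Invariance

**Corollary 10 (Uniqueness).** *A deterministic symmetric step size defines a universal $(1,1)$-rule if and only if it has the form $h=\phi(n_1)\prod_j\ell_j$. For $B=D=1$ we have $\rho_y=1/(1+\mathrm{CV}_y^2)$, where $\mathrm{CV}_y$ is the coefficient of variation of $\ell$ under $\pi_y$.*

*Proof.* When $\kappa=1$, the cone $\mathcal C_y$ is the ray through $\ell$. This gives $\rho_y$, and Lemma 5 gives sufficiency.

For necessity, put $m_y=\sum_{o\in\mathcal O_y}\ell(o)\mu(o)$. By (4), $\Psi$ is constant on the convex fibres of the map $\mu\mapsto(m_0,m_1)$. Evaluating it at vectors $\mu$ that are constant on each class shows that $\Psi=\sum_kc_km_1^km_0^{G-k}$ for some constants $c_k$. A symmetric $h$ is determined by the coefficients of $\Psi$, so $h=c_{n_1}\binom G{n_1}^{-1}\prod_j\ell_j$. ∎

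If both classes have the same coefficient of variation, the best efficiency is exactly $(1+\mathrm{CV}^2)^{-G}$ times that of GRPO. Table 1 lists some values.

*Table 1: Best efficiency of a universal $(1,1)$-rule, relative to GRPO.*

| CV | $G=2$ | $G=8$ | $G=16$ | $G=64$ |
|---|---|---|---|---|
| 0.25 | 0.89 | 0.62 | 0.38 | 0.021 |
| 0.5 | 0.64 | 0.17 | 0.028 | $6.3\times10^{-7}$ |
| 1 | 0.25 | 0.0039 | $1.5\times10^{-5}$ | $5.4\times10^{-20}$ |

### 4.4 Extension to Policy-Aware Weights

A policy-aware rule may use log-probabilities, score geometry or an exact critic. It needs to be valid at one policy only, so Step 2 no longer applies.

Let $\Delta$ be the set of pairs $\nu=(\nu_0,\nu_1)$ of distributions on $\mathcal O_0$ and $\mathcal O_1$. Define
$$\mathcal N_y=\{g\pi_y:g\in\mathcal C_y,\ \mathbb E_yg=1\},\qquad \mathcal N=\mathcal N_0\times\mathcal N_1,$$
$$k_y=\min_{\nu_y\in\mathcal N_y}\mathrm{KL}(\nu_y\|\pi_y),\qquad F(\nu)=-\log\sum_yp_ye^{-\mathrm{KL}(\nu_y\|\pi_y)}.$$
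Each $\mathcal N_y$ is a compact convex set of strictly positive distributions. We have $k_y>0$ exactly when $BD<r_y$.

**Theorem 11 (Price with full knowledge).**

*(a) For $y=0,1$, every policy-aware $(B,D)$-rule satisfies*
$$W\ge\frac{(1-p_y+p_ye^{-k_y})^{-G}}{e\,\big(1+G\log(\kappa r_y)\big)^2}.$$

*(b) Over such rules, $\lim_{G\to\infty}\frac1G\log\inf W=I$, where*
$$I=\inf\big\{t\ge0:\ \operatorname{conv}\{F\le t\}\cap\mathcal N\ne\emptyset\big\}.$$
*Under Assumption 8, $\inf V$ has the same exponent.*

*(c) If $BD<r$, then $0<I<\log(1/x)$.*

*Proof.* **Step 1: Change of measure.** In a mixed group, let $\hat\pi=(\hat\pi_0,\hat\pi_1)\in\Delta$ be the empirical distributions of the two classes. Let $Q$ have density $H/\mathbb EH$ with respect to the sampling law $\mathbb P$. For $o\in\mathcal O_y$,
$$\mathbb E_Q\hat\pi_y(o)=\frac1{\mathbb EH}\,\mathbb E\Big[\frac{h\,n_{1-y}}{G^2}\sum_i\mathbf 1\{o_i=o\}\Big]=\frac{\pi(o)b(o)}{\mathbb EH}.$$
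By Lemma 5, $h$ belongs to a policy-aware $(B,D)$-rule exactly when $\mathbb E_Q\hat\pi\in\mathcal N$. For any set $\mathcal E$ of mixed groups, Cauchy–Schwarz gives
$$Q(\mathcal E)^2\le W\,\mathbb P(\mathcal E). \tag{8}$$

**Step 2: Proof of (a).** Let $\nu^\star$ attain $k_y$, and put $\varphi=\log(\nu^\star/\pi_y)$. The density $\nu^\star/\pi_y$ has mean one and varies by a factor of at most $\kappa r_y$, so $\varphi\le\log(\kappa r_y)$. First-order optimality gives $\mathbb E_{\nu_y}\varphi\ge k_y$ for all $\nu_y\in\mathcal N_y$.

Let $T$ be the mean of $\varphi$ under $\hat\pi_y$, and let $\mathcal E=\{T\ge k_y-1/G\}$. Since $\mathbb E_QT\ge k_y\ge0$ and $T\le\log(\kappa r_y)$,
$$Q(\mathcal E)\ge\frac1{1+G\log(\kappa r_y)}.$$
Given the rewards, the responses of class $y$ are independent with law $\pi_y$, and $\mathbb E_ye^\varphi=1$. Markov's inequality bounds the conditional probability of $\mathcal E$ by $e^{1-n_yk_y}$. Hence $\mathbb P(\mathcal E)\le e(1-p_y+p_ye^{-k_y})^G$, and (8) gives (a).

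**Step 3: The lower bound in (b).** We use the method of types (Cover and Thomas 2006, Theorems 11.1.1 and 11.1.4). Put $C_G=(G+1)^{|\mathcal O|}$. There are at most $C_G$ possible empirical distributions, or types, of a group. A type $\omega$ has probability between $C_G^{-1}e^{-G\,\mathrm{KL}(\omega\|\pi)}$ and $e^{-G\,\mathrm{KL}(\omega\|\pi)}$. By the chain rule,
$$F(\nu)=\min_{0<q<1}\mathrm{KL}\big((1-q)\nu_0+q\nu_1\,\big\|\,\pi\big). \tag{9}$$

Let $0\le t<I$ and $\mathcal E=\{F(\hat\pi)>t\}$. Then $\mathbb P(\mathcal E)\le C_Ge^{-Gt}$. The compact set $\operatorname{conv}\{F\le t\}$ is at some distance $\delta>0$ from $\mathcal N$. Distance to a convex set is a convex function, so $\mathbb E_Q\hat\pi\in\mathcal N$ forces $Q(\mathcal E)\ge\delta/\operatorname{diam}\Delta$. By (8), the exponent is at least $t$. If $I=0$, use $W\ge1$ instead.

**Step 4: The upper bound in (b).** Let $I<t'<t$, and choose $\nu\in\mathcal N\cap\operatorname{conv}\{F\le t'\}$. Since $F$ is uniformly continuous, for small $\epsilon>0$ we have
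$$(1-\epsilon)\nu+\epsilon\Delta\subset\operatorname{conv}\{F<t\}.$$
As $\nu$ is strictly positive, the left side is a neighbourhood of $\nu$ in $\Delta$. So there are finitely many points $\nu^j$ with $F(\nu^j)<t$ whose convex hull contains a neighbourhood of $\nu$.

By (9), for all large $G$ there are mixed types $\omega^j$ with $\mathrm{KL}(\omega^j\|\pi)<t$ whose pairs of class conditionals tend to $\nu^j$. Eventually $\nu$ is a convex combination of these pairs, with coefficients $\lambda_j$. Define $h$ through
$$H=\sum_j\lambda_j\,\frac{\mathbf 1\{\text{the type is }\omega^j\}}{\mathbb P(\text{the type is }\omega^j)}.$$
Then $\mathbb EH=1$ and $\mathbb E_Q\hat\pi=\nu\in\mathcal N$. Also $W\le\max H\le C_Ge^{Gt}$. Letting $t\downarrow I$ proves (b) for $W$, and (7) transfers it to $V$.

**Step 5: Proof of (c).** Positivity follows from (a) and (b). For the other inequality, take $\nu_y=z\pi_y/\rho_y\in\mathcal N_y$. Jensen's inequality gives $\mathrm{KL}(\nu_y\|\pi_y)\le\log(1/\rho_y)$. This is strict when $r_y>\kappa$, because $z$ is then nonconstant on $\mathcal O_y$. Hence $I\le F(\nu)<\log(1/x)$. ∎

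### 4.5 Extension to Token-Level Weights

Now give every token its own weight $w_{i,t}\ge0$, which may depend on the group, the policy and the reward function:
$$\hat g=\frac1G\sum_i\tilde A_i\sum_tw_{i,t}\,\nabla\log\pi(o_{i,t}\mid o_{i,<t}).$$
Imbalance at most $D$ now means $h\le\sum_tw_{i,t}\le Dh$ for all $i$. Such a rule can ignore tokens that do not affect the reward, so we construct an instance in which every token matters.

**Theorem 12 (Token-level price).** *Let $D\ge1$, and let $N\ge108D^2$ be odd. There is a two-parameter policy with response lengths $1$ and $N+1$ for which the following holds. For every $G\ge2$, every token-level rule with imbalance at most $D$ and $\mathbb E\hat g=c\nabla J$, $c>0$, has*
$$V\ge1.06^G/9 .$$

*Proof.* The first token stops with reward 1, stops with reward 0, or continues. These choices have logits $(\xi,-\xi,\log2)$. A continued response emits $N$ independent signs $\epsilon_t=\pm1$ with probabilities proportional to $e^{\zeta\epsilon_t}$. It is correct if $\Sigma=\sum_t\epsilon_t$ is positive.

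We work at $\xi=\zeta=0$. The first token has score $(1,0)$, $(-1,0)$ or $(0,0)$, and each sign has score $(0,\epsilon_t)$. Thus $\nabla J=(1,\beta)/4$ with $\beta=\mathbb E|\Sigma|$. By Hölder's inequality,
$$\beta\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt{N/3}\ge6D .$$

Write $\hat g=(X,Y)$. In a mixed group, let $f_y$ be the fraction of class-$y$ responses that are long. The imbalance constraint gives
$$X\ge H(2-f_0-f_1)\ge0,\qquad |Y|\le DH(f_0+f_1).$$
Let $\mathcal E$ be the set of mixed groups with $\max_yf_y\ge3/4$. Outside $\mathcal E$ we have $Y\le3DX$. Since $\mathbb EY=\beta\,\mathbb EX$,
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\ge\mathbb EY-3D\,\mathbb EX\ge\tfrac12\mathbb EY .$$

Each class has probability $1/2$, and a response in either class is long with probability $1/2$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E)\le\sum_y\mathbb Ee^{-n_y/8}=2\Big(\frac{1+e^{-1/8}}2\Big)^G\le2\cdot1.06^{-G}.$$
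By Cauchy–Schwarz, $\mathbb EY^2\ge1.06^G(\mathbb EY)^2/8$. Finally, $\|\mathbb E\hat g\|^2\le\frac{37}{36}(\mathbb EY)^2$, which gives the claim. ∎

The obstruction is not confined to second moments. With probability at least $1-2M\cdot1.06^{-G}$, an average of $M$ updates satisfies $Y\le3DX$, although the true gradient has slope at least $6D$.

## 5 Discussion

**The frontier is a phase boundary.** The curve drawn by Ding et al. can be crossed once weights depend on the group. It is nevertheless the exact limit of what response-level weights can achieve with subexponential noise.

**Practical guidance.** For pairs, equal shares and an unbiased direction cost only a factor $(1+\mathrm{CV}_0^2)(1+\mathrm{CV}_1^2)$ in efficiency. For large groups, Table 1 shows that some distortion or imbalance should be accepted. The thresholds in (1) may be fitted on earlier batches. Step 4 of the proof of Theorem 4 gives the $(B,D)$ guarantee for any thresholds, so a poor fit affects only efficiency.

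**Relationship to other work.** The closest variance result is VL Norm (He et al. 2025), which derives minimum-variance weights proportional to $\ell_i^{-1}/\sum_j\ell_j^{-1}$. Its model treats lengths as fixed and each response's gradient as unbiased. By Corollary 10, that rule is not unbiased at all policies when lengths are sampled and $r>1$. Zeng et al. (2026) compare token and sequence aggregation and propose a rule that balances the two reward classes. Davis and Recht (2025) and Zhang (2026) characterize the objectives induced by weights that depend on rewards alone. These works do not bound noise under a constraint on shares.

Our tools are classical. Equation (6) uses the independence behind leave-one-out baselines (Kool, van Hoof, and Welling 2019). The polynomial $\Psi$ and the uniqueness argument follow Halmos (1946). The last line of Step 3 in Theorem 4 is a Hammersley–Chapman–Robbins argument (Hammersley 1950; Chapman and Robbins 1951). The added ingredient is the monotonicity (5), which makes that argument exact when bias is allowed. The clipped optimum resembles Huber's (1965) least favourable distributions. Theorem 11(a) uses an information projection (Csiszár 1984). The gap in Theorem 11(c) parallels the gap between relative entropy and second moments in importance sampling (Chatterjee and Diaconis 2018).

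**Limitations.** We treat one prompt, binary rewards, nonnegative weights and independent groups of fixed size. Selection and branching schemes are not covered. The scalar in (6) varies between prompts, so it reweights them unless it is divided out. The constants in (7) depend on the instance and can be large. Theorem 12 is a worst-case bound, and we do not claim that its base is optimal. All our results concern a single update.

## 6 Conclusion

An unbiased direction and length-invariant shares can coexist, and for universal rules there is essentially one way to obtain both. Every improvement on the tradeoff $BD=r$ has a price exponential in the group size. We have found that price exactly for universal rules, and its exact exponent for rules that know the policy.
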